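# Sharp Limits of Active Information Acquisition under Large but Finite Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning the motion of a sensor to estimate a linear Gaussian target is a deterministic optimal control problem. Wakulicz, Kong and Sukkarieh extended it to targets driven by arbitrary unknown inputs. They remarked that the extension can be read as a limit of Gaussian inputs whose variance $D$ tends to infinity. Real disturbances are finite, so we ask how far their optimum can be improved when $D$ is known. We assume a time-invariant target, the rank condition of their filter, and finitely many sensor states, each reachable from every other in a fixed number of steps. If the inputs are white Gaussian with variance $D$, or bounded by $\sqrt D$, then no estimator and no feedback policy raises the reciprocal determinant of the terminal error by more than $O(1/\log D)$, uniformly in the horizon $N$. An example with three target states attains this rate. Its optimal error determinant is of order $N$ for arbitrary inputs and $\min\{N,\log D\}$ for finite ones. For Gaussian inputs we also show that the optimal long-run mean square error is either bounded in $D$ or at least of order $\sqrt D$, and that every growth exponent in $[1/2,1]$ occurs. Sharp gaps are found for all other power means and for the average log-determinant.

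## I. Introduction

Active Information Acquisition (AIA) is the problem of steering a mobile sensor so that a target is estimated as accurately as possible. It arises in target tracking, environmental monitoring and mapping. For linear Gaussian models, open-loop plans are optimal [2], [3], and they can be approximated by pruned tree search [3], [4].

Wakulicz, Kong and Sukkarieh [1] carried this approach over to targets subject to arbitrary unknown inputs. They use a filter whose error does not depend on the input [5]–[7], and measure their planner against the best trajectory for that filter. Better search cannot go below this benchmark, but knowledge of the disturbance might. Section II-B of [1] suggests treating the input as Gaussian with variance $D$ and letting $D\to\infty$, and leaves the matter there.

The closest earlier work is that of Bitmead, Hovd and Abooshahab [8], who obtained the unknown input filter as this limit of Kalman filters. For a time-invariant sensor, the relation of the limit to system zeros is studied in [9], in the tradition of [10]. However, these results concern a fixed number of steps or a fixed sensor. They give no comparison that is uniform in the horizon once the sensor moves. Along a prescribed trajectory the convergence need not be uniform at all (Section IV-B).

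In this paper we show that optimizing the trajectory restores uniformity, and we find the exact rate. Throughout, the target is time-invariant, the rank condition of [1] holds, and the sensor moves in a finite connected workspace (Assumptions 1 and 2).

Firstly, for both costs of [1], we prove

$$0\le e^{-J_N(D)}-e^{-J_N^\infty}\le \frac{K}{\log D}\qquad\text{for all }N\text{ and all large }D .$$

Here $J_N^\infty$ is the optimum of [1]. The value $J_N(D)$ is the best that any estimator and feedback policy can achieve against Gaussian inputs of variance $D$, or against inputs bounded by $\sqrt D$. For a fixed sensor and Gaussian inputs the rate is $1/\sqrt D$. Secondly, for Gaussian inputs, we show that long-run costs either stay bounded in $D$ or grow at least at an explicit rate. Finally, we give one example that attains all these rates, and a family that realizes every exponent between the gap and $1$. To our knowledge these results are new.

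Several ingredients are borrowed. Repeating a good segment of a schedule is the idea behind the periodic approximations of [11], [12], and we select the segment by an averaging argument of Datko's type [13]. Our first example uses delayed inversion of a nonminimum-phase zero, as in stable inversion [14]. Non-integer growth exponents are known for the *largest* products of a finite set of matrices [15]. Our second example needs them for the error that a planner *minimizes*.

## II. Preliminaries and Problem Formulation

### A. Preliminaries of filtering under finite and infinite input variance

The sensor obeys $x_{k+1}=f(x_k,u_k)$ with $x_k\in\mathcal X$ and $x_0$ given. The target and the measurements obey

$$y_{k+1}=Ay_k+Gd_k+w_k,\qquad z_k=C(x_k)y_k+v_k ,\tag{1}$$

with $y_k\in\mathbf R^{n_y}$, $d_k\in\mathbf R^{n_d}$ and the first measurement at $k=1$. The variables $y_0\sim\mathcal N(0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R(x_k))$ are independent, and $Q,R(x)\succ0$.

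**Assumption 1.** $\operatorname{rank}C(x)G=n_d$ for every $x\in\mathcal X$.

**Assumption 2.** $\mathcal X$ is finite, and for some $L\ge1$ every sensor state can be steered to every sensor state in exactly $L$ steps.

Assumption 1 is needed for the filter of [1] to exist. Assumption 2 holds for a robot that can stand still and can travel between any two of finitely many positions. Both are in force in all our lemmas and theorems.

We write $c,K$ for positive constants that may change from line to line. They depend only on $L$, the dimensions, the exponents under discussion, and bounds on the norms of $A,G,C,Q^{\pm1},R^{\pm1},\Sigma_0$ and $(CG)^\dagger$. They never depend on $N$, $D$ or the trajectory. "Large $D$" means that $D$ exceeds such a constant.

A *path* is a sequence of sensor states allowed by $f$. A *trajectory* is a path from $x_0$. Fix a path $x_1,\dots,x_k$ and a prior covariance $P$, and write $y_0=P^{1/2}g$ with $g$ standard normal. Let $\zeta$ stack $g$, the process noises and the inputs, and let $E\zeta$ be the stack of inputs. If the inputs are independent $\mathcal N(0,DI)$, the posterior information matrix of $\zeta$ has the form

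$$\mathcal I^D=\mathcal I^\infty+D^{-1}E^{\mathrm T}E .\tag{2}$$

Here $\mathcal I^\infty\succ0$. Indeed, a null vector has zero noises and zero outputs, and Assumption 1 then forces $d_0=0$, $d_1=0$, and so on.

For $D\le\infty$, let $\Pi_k^D$ be the covariance of $(y_k,d_{k-1})$ induced by $(\mathcal I^D)^{-1}$. Denote its diagonal blocks by $\Sigma_k^D$ and $\Sigma_{k-1}^{d,D}$. Call a linear estimator *decoupled* if its error does not depend on the inputs. By the Gauss–Markov theorem, $\Pi_k^\infty$ is the least error covariance of a decoupled estimator. Its diagonal blocks are the covariances computed by the filter of [1]; see [6]–[8].

The prior is $\Sigma_0$ unless stated otherwise. We write $\Pi_{s:k}^D$ and $\Sigma^D_{s:k}$ for the covariances along $x_{s+1},\dots,x_k$ with prior zero, that is, with $y_s$ revealed. Covariances increase with $D$ and with the prior, so

$$\Pi_{s:k}^D\preceq\Pi_k^D\preceq\Pi_k^\infty .\tag{3}$$

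### B. Problem Formulation

For a matrix $\Pi$ with diagonal blocks $\Sigma$ and $\Sigma^d$, let $J(\Pi)$ be either of the two costs in [1]:

$$J(\Pi)=\log\det\Sigma\qquad\text{or}\qquad J(\Pi)=\log\det\Sigma+\log\det\Sigma^d .$$

Both are monotone and concave. The benchmark of [1] is $J_N^\infty=\min J(\Pi_N^\infty)$, where the minimum is over trajectories.

We compare it with methods that know the size of the input. A *method* is a feedback policy for the sensor, possibly randomized, together with any estimator of $(y_N,d_{N-1})$. Its cost is $J$ of the second moment matrix of its error, or $+\infty$ if that matrix does not exist. Define:

- $J_N^{\mathrm g}(D)$, the infimum of the cost when the inputs are independent $\mathcal N(0,DI)$;
- $J_N^{\mathrm b}(D)$, the infimum of the worst-case cost over deterministic or random input sequences with $|d_k|^2\le D$.

Both are at most $J_N^\infty$, because a decoupled estimator is always available. For Gaussian inputs the posterior covariance is $\Pi_N^D$ along the realized trajectory. Concavity of $J$ therefore gives $J_N^{\mathrm g}(D)=\min J(\Pi_N^D)$, which is the separation principle of [2], [3].

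For Gaussian inputs we also consider the long-run costs

$$\beta_q(D)=\inf\limsup_{N\to\infty}\Big(\frac1N\sum_{k=1}^N(\operatorname{tr}\Sigma_k^D)^q\Big)^{1/q},\qquad
\bar J(D)=\inf\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\log\det\Sigma_k^D ,$$

where $0<q<\infty$ and the infima are over infinite trajectories. We set $\beta_\infty(D)=\inf\limsup_k\operatorname{tr}\Sigma_k^D$. Thus $q=1/2$, $1$ and $\infty$ correspond to average RMSE, mean square error and peak error. The cost $\beta_q$ is nondecreasing in $q$.

**Definition 1.** The target is *trackable* if $\sup_k\operatorname{tr}\Sigma_k^\infty<\infty$ along some infinite trajectory.

## III. Lower bounds for terminal and long-run tracking

We begin with two elementary estimates.

**Lemma 1.** For $1\le D\le\infty$, any path, any prior and $k\ge1$,

$$\Pi_k^D\succeq cI,\qquad \operatorname{tr}\Pi_k^D\le K(1+\operatorname{tr}\Sigma_{k-1}^D).$$

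In particular $c\le\operatorname{tr}\Sigma_k^D\le Ke^{J(\Pi_k^D)}$.

The next lemma says that knowing $D$ is of little use until the accumulated error is comparable to $D$.

**Lemma 2.** There is a constant $K_0$ such that, for any path and any prior $P\preceq\Sigma_0$,

$$\Pi_k^D\succeq\Big(1-\frac{K_0}{D}\sum_{j=1}^k\operatorname{tr}\Sigma_j^D\Big)\Pi_k^\infty\qquad(1\le D<\infty).$$

### A. Lower bounds for the terminal cost

Lemma 2 is vacuous on long horizons. We therefore apply it to a final window only, and build a new trajectory by repeating part of that window.

**Lemma 3.** There is a constant $K_1$ with the following property. Take any path of $T$ steps, and put $\Pi=\Pi_{0:T}^\infty$ and $b=\operatorname{tr}\Sigma_{0:T}^\infty$. If $T\ge K_1b$, then the target is trackable, and for every $N\ge T+L$ some trajectory satisfies

$$\Pi_N^\infty\preceq(1+Kb/T)\,\Pi .$$

**Theorem 1.** For either cost $J$, all large $D$, all $N\ge1$ and $\star\in\{\mathrm g,\mathrm b\}$,

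$$0\le e^{-J_N^\star(D)}-e^{-J_N^\infty}\le\frac K{\log D}.\tag{4}$$

If $\mathcal X$ is a single point and $\star=\mathrm g$, the right side can be replaced by $K/\sqrt D$.

On the scale used in [1], inequality (4) gives

$$J_N^\star(D)\ge\min\{J_N^\infty,\ \log\log D\}-K .$$

It also shows that $J_N^\star(D)\ge J_N^\infty-\epsilon$ as soon as $\log D\ge Ke^{J_N^\infty}/\epsilon$. So the limit proposed in [1] is uniform in the horizon on the scale $e^{-J}$. The guarantee requires $D$ to be exponential in the optimal error determinant, whereas a quadratic $D$ suffices for a fixed sensor. Theorem 3 shows that this difference is real.

### B. Lower bounds for long-run costs

Growth of the decoupled error in time forces growth of the Gaussian error in $D$.

**Lemma 4.** Let $0<q\le1$ and $\gamma>0$. Suppose that, for every $T$, every path of $T$ steps satisfies

$$\sum_{k=1}^T(\operatorname{tr}\Sigma_{0:k}^\infty)^q\ge c_0T^{1+\gamma q},\qquad c_0>0 .$$

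Then $\beta_q(D)\ge cD^{\gamma q/(1+\gamma q)}$ for large $D$, where $c$ also depends on $c_0$.

By Lemma 3, a target that is not trackable satisfies this hypothesis with $\gamma=1$. This leads to a dichotomy. Put $\bar q=\min\{q,1\}$.

**Theorem 2.** If the target is trackable, then $\bar J(D)$ and all $\beta_q(D)$ are bounded as $D\to\infty$. Otherwise, for large $D$ and $0<q\le\infty$,

$$\beta_q(D)\ge cD^{\bar q/(1+\bar q)},\qquad \bar J(D)\ge2\log\log D-K .$$

For instance, no model under our assumptions has optimal mean square error of order $D^{1/3}$ or $\log D$.

## IV. Illustrative Examples

### A. One example attains every bound

Let $y=(\theta,\pi,e)$ consist of a signal, an interference and an echo of the interference:

$$\theta_{k+1}=a\theta_k+w_k^1,\qquad \pi_{k+1}=d_k+w_k^2,\qquad e_{k+1}=\pi_k+w_k^3 ,\tag{5}$$

where $1/2\le a\le1$. Take $Q=\Sigma_0=I$ and $R=1$. The sensor moves freely among three positions, with

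$$C(0)=[\,0\ \ 1\ \ 0\,],\qquad C(1)=[\,1\ \ 1\ \ 0\,],\qquad C(2)=[\,1\ \ 1\ \ {-2}\,].$$

Assumptions 1 and 2 hold with $C(x)G=1$ and $L=1$.

**Theorem 3.** In this example the following hold for large $D$.

1. Let $H=\min\{N,(1-a)^{-1}\}$, with $H=N$ if $a=1$. For both costs and $\star\in\{\mathrm g,\mathrm b\}$, uniformly in $a$, $N$ and $D$,
$$J_N^\infty=\log H+O(1),\qquad J_N^\star(D)=\log\min\{H,\log D\}+O(1).$$
2. For $a=1$ the target is not trackable, $\beta_q(D)=\Theta(D^{\bar q/(1+\bar q)})$ for every $0<q\le\infty$, and $\bar J(D)=2\log\log D+O(1)$.
3. For $a=1$, the state cost, and the sensor confined to position 1, $J_N^{\mathrm g}(D)=\log\min\{N,\sqrt D\}+O(1)$.

Hence every rate in Theorems 1 and 2 is sharp. Taking $a<1$ close to $1$ shows that (4) is also sharp over trackable targets.

The gain comes from switching positions. Each measurement contains a fresh input, so a decoupled filter learns nothing about $\theta$. Suppose instead that the sensor measures once at position 0 and then $M$ times at position 2. The echoes then let it cancel all the interference except a remainder of weight $2^{-M}$. This is useless against arbitrary inputs. Against finite inputs it suffices to take $M\approx\log_4D$, and during that time the signal drifts by a variance of only $O(\log D)$.

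### B. Delay lines and the possible exponents

Let $y=(\xi,\pi)\in\mathbf R^m\times\mathbf R^m$, let $Q,R,\Sigma_0$ be identity matrices, and consider

$$\xi_{k+1}=\pi_k+w_k',\qquad\pi_{k+1}=d_k+w_k'',\qquad z_k=\pi_k-Z_k\xi_k+v_k ,\tag{6}$$

where $Z_k=Z(x_k)$. Let $P_k$ be the covariance of $\xi_k$ given $z_1,\dots,z_{k-1}$. The measurement $z_k$ observes the fresh variable $\pi_k$ with noise covariance $Z_kP_kZ_k^{\mathrm T}+I$. Therefore

$$P_{k+1}=\Big((Z_kP_kZ_k^{\mathrm T}+I)^{-1}+\tfrac1{D+1}I\Big)^{-1}+I,\qquad
c\operatorname{tr}P_{k+1}\le\operatorname{tr}\Sigma_k^D\le K\operatorname{tr}P_k .\tag{7}$$

In particular $P_k\preceq(D+2)I$. For $D=\infty$ the recursion is $P_{k+1}=Z_kP_kZ_k^{\mathrm T}+2I$.

This model shows that Theorem 1 fails without Assumption 2. Take $m=1$ and force the sensor through phases $i=1,2,\dots$, each made of $2i$ steps with $Z=2$ followed by $i$ steps with $Z=1/2$. After phase $i$ we have $P\ge4^i$ for arbitrary inputs, but $P\le4^{-i}(D+2)+8/3$ for Gaussian ones. So for every $D$, the difference in (4) exceeds a fixed positive constant at some horizon.

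The same model shows that the gap in Theorem 2 is the only gap among exponents.

**Theorem 4.** Fix $0<q\le\infty$. Over all models satisfying Assumptions 1 and 2 for which $\lim_{D\to\infty}\log\beta_q(D)/\log D$ exists and is finite, the set of values of this limit is exactly

$$\{0\}\cup\Big[\frac{\bar q}{1+\bar q},\,1\Big].$$

By contrast, a fixed detectable sensor has a steady-state covariance that is a semialgebraic function of $D$, so its exponent is rational.

## V. Conclusion and Discussions

We determined how much the benchmark of [1] can be improved by knowing the size of the disturbance. For a target that is not trackable, the slowest possible growth of each cost is shown below. A single example attains all four.

| Cost, for Gaussian inputs | Slowest possible growth |
|---|---|
| Terminal log-determinant, $N\ge\log D$ | $\log\log D+O(1)$ |
| Average log-determinant | $2\log\log D+O(1)$ |
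| Power mean of the error, $q<1$ | $\Theta(D^{q/(1+q)})$ |
| Mean square or peak error | $\Theta(\sqrt D)$ |

The first row also holds for bounded inputs. The results require a time-invariant target and Assumptions 1 and 2, and our constants can be exponential in $L$. The best dependence on $L$, and the long-run costs for bounded inputs, remain open.

## VI. Appendix A: Proofs for main results

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* By monotonicity, $\Pi_k^D\succeq\Pi^1_{k-1:k}$. The inverse of the latter is the matrix of the quadratic form

$$(y-Gd)^{\mathrm T}Q^{-1}(y-Gd)+y^{\mathrm T}C^{\mathrm T}R^{-1}Cy+|d|^2,$$

which is bounded. This gives the first inequality.

For the second, start from the optimal $\hat y_{k-1}$ and use

$$\hat d_{k-1}=(CG)^\dagger(z_k-CA\hat y_{k-1}),\qquad \hat y_k=A\hat y_{k-1}+G\hat d_{k-1}.$$

The errors are linear in $y_{k-1}-\hat y_{k-1}$, $w_{k-1}$ and $v_k$, with bounded coefficients. The estimator is decoupled if $\hat y_{k-1}$ is. The last claim holds because all eigenvalues of both diagonal blocks are at least $c$. ∎

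*Proof of Lemma 2.* Let $W=(\mathcal I^D)^{-1}$. Later measurements can only reduce the error of an input estimate. Hence, by Lemma 1,

$$\|W^{1/2}E^{\mathrm T}EW^{1/2}\|\le\operatorname{tr}(EWE^{\mathrm T})\le\sum_{j=1}^k\operatorname{tr}\Sigma_{j-1}^{d,D}\le K_0\sum_{j=1}^k\operatorname{tr}\Sigma_j^D=:S .$$

Thus $E^{\mathrm T}E\preceq S\,\mathcal I^D$, and (2) gives $\mathcal I^\infty\succeq(1-S/D)\mathcal I^D$. If $S<D$, inversion gives the claim. If $S\ge D$, the claim is trivial. ∎

*Proof of Lemma 3.* Let $\sum_{i=1}^TF_iz_i$ be the optimal decoupled estimator of $\eta=(y_T,d_{T-1})$ for prior zero. Its error has the form

$$\sum_{i=1}^T(\Lambda_iw_{i-1}-F_iv_i)\tag{8}$$

and has covariance $\Pi$.

*Step 1: truncating the estimator.* Fix $j$, and regard $\eta-\sum_{i\ge j}F_iz_i$ as a linear function of $y_{j-1}$ and of $(d_{i-1},w_{i-1},v_i)_{i\ge j}$. Neither $y_{j-1}$ nor the omitted measurements involve the latter variables, so their coefficients are the same as in (8). The state $y_{j-1}$ enters only through $Ay_{j-1}+w_{j-1}$. Hence

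$$\eta-\sum_{i\ge j}F_iz_i=\Lambda_jAy_{j-1}+\sum_{i\ge j}(\Lambda_iw_{i-1}-F_iv_i).$$

Suppose the suffix $x_j,\dots,x_T$ is entered with a decoupled estimate $\hat y_{j-1}$ of error covariance $P$. Then $\Lambda_jA\hat y_{j-1}+\sum_{i\ge j}F_iz_i$ is decoupled, and its error covariance is at most

$$\Pi+(\operatorname{tr}P)X_j,\qquad X_j:=\Lambda_jAA^{\mathrm T}\Lambda_j^{\mathrm T}.$$

*Step 2: choosing a suffix.* Since $AA^{\mathrm T}\preceq KQ$, (8) gives $\sum_jX_j\preceq K\Pi$. So every suffix maps $P$ to at most $(1+K\operatorname{tr}P)\Pi$.

Moreover $\sum_j\operatorname{tr}(\Pi^{-1}X_j)\le K$, so some $j$ satisfies $X_j\preceq(K/T)\Pi$. The corresponding suffix $\omega$ maps $P$ to at most

$$(1+K\operatorname{tr}P/T)\,\Pi .\tag{9}$$

*Step 3: repeating it.* By Assumption 2, we can close $\omega$ into a cycle using $L-1$ further states. Let $p$ be the trace of the state covariance at the end of $\omega$. By Lemma 1 and (9), one lap replaces $p$ by at most $b+Kb(1+p)/T$. If $K_1$ is large enough, this is at most $b+(1+p)/2$. So at the ends of laps the trace never exceeds $\max\{p,2b+1\}$. Lemma 1 bounds it within laps, and the target is trackable.

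Now let $N\ge T+L$. Choose $x_L,\dots,x_N$ to follow the cycle and to finish at the end of $\omega$, and steer $x_0$ to $x_L$. After at most $2L$ steps, with trace at most $K$, this trajectory enters a suffix of $\omega$. By Step 2 it leaves that suffix with trace at most $Kb$. Every later pass through $\omega$ therefore starts with trace at most $Kb$. The last pass is complete because $N\ge T+L$, so (9) gives the result. ∎

### B. Proof of Theorem 1

The left inequality in (4) was noted in Section II-B. With $n=n_y+n_d$, we use repeatedly that

$$\Pi'\succeq(1-t)\Pi\ \Longrightarrow\ e^{-J(\Pi)}\ge(1-nt)\,e^{-J(\Pi')}\qquad(t\ge0).\tag{10}$$

*The window.* Fix $T\ge1$. If $N<T+L$, let the *window* be the whole horizon with prior $\Sigma_0$. Otherwise let it be the last $T$ steps with prior zero. For any trajectory, let $\bar\Pi$ be the decoupled terminal covariance of its window. We claim that

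$$e^{-J(\bar\Pi)}\le e^{-J_N^\infty}+K/T .\tag{11}$$

This is trivial if $N<T+L$. Otherwise let $b$ be the trace of the state block of $\bar\Pi$, so that $e^{-J(\bar\Pi)}\le K/b$ by Lemma 1. If $T<K_1b$, this already proves (11). If $T\ge K_1b$, Lemma 3 and (10) give

$$e^{-J_N^\infty}\ge(1-Kb/T)e^{-J(\bar\Pi)}\ge e^{-J(\bar\Pi)}-K/T .$$

By Lemma 1, covariances grow at most geometrically. So we can take $T=\lfloor c\log D\rfloor$, with $c$ small enough that, for large $D$, the decoupled covariances of every window satisfy

$$\sum_{k\in\text{window}}\operatorname{tr}\Pi_k^\infty\le D^{1/4}.\tag{12}$$

*Gaussian inputs.* By (3), (12) and Lemma 2, every trajectory has $\Pi_N^D\succeq(1-K_0D^{-3/4})\bar\Pi$. Since $e^{-J(\Pi_N^D)}\le K$, (10) and (11) give (4).

*Bounded inputs.* Fix a method. Draw all input coordinates independently and uniformly from $[-B,B]$, where $B=\sqrt{D/n_d}$. Reveal to the estimator the random seed of the method. If the window has prior zero, also reveal everything that precedes it, including its initial target state.

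Each sensor state is a function of earlier data, so feedback contributes no factor to the likelihood. The posterior of the window's vector $\zeta$ is therefore the Gaussian law $\mathcal N(\hat\zeta,(\mathcal I^\infty)^{-1})$ of the realized path, conditioned on $E\zeta$ lying in the cube. Here $\hat\zeta$ is the optimal decoupled estimate for that path. Let $\tau$ be the Gaussian mass outside the cube, and let $\mathcal G=\{\tau\le D^{-1/4}\}$. This event is determined by the data.

We show that $\mathcal G$ is likely. For every path, $E(\hat\zeta-\zeta)=F\bar g$. Here $\bar g$ stacks the at most $KT$ standardized noise variables of the window, and $\|F\|^2\le D^{1/4}$ by (12). This identity is algebraic, so it also holds for the realized path. Outside an event of probability $KTD^{-1/4}$, both of the following hold:

- $|\bar g|^2\le D^{1/4}$, by Markov's inequality, and hence $|E(\hat\zeta-\zeta)|\le D^{1/4}$;
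- every input coordinate in the window is at least $2D^{1/4}$ away from $\pm B$.

The cube then contains the ball of radius $D^{1/4}$ about $E\hat\zeta$. Chebyshev's inequality and (12) give $\tau\le D^{-1/4}$. Thus $\mathbb P(\mathcal G)\ge1-KTD^{-1/4}$.

Next, let $h$ be standard normal and let $\mathcal A$ be an event of probability $1-\tau\ge1/2$. Cauchy–Schwarz gives $\mathbb E[h^2;\mathcal A]\ge1-\sqrt{3\tau}$ and $|\mathbb E[h;\mathcal A]|\le\sqrt\tau$. Hence $\operatorname{Var}(h\mid\mathcal A)\ge1-K\sqrt\tau$.

Apply this to each linear functional of $(y_N,d_{N-1})$. On $\mathcal G$, the posterior covariance is at least $(1-KD^{-1/8})\bar\Pi$. So the second moment matrix of the error of any estimator is at least

$$(1-KD^{-1/8})\,\mathbb E[\bar\Pi\mid\mathcal G].$$

By concavity, $J(\mathbb E[\bar\Pi\mid\mathcal G])$ is at least the minimum of $J(\bar\Pi)$ over trajectories. Now (10), (11) and Lemma 1 give (4).

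*A fixed sensor.* Take $T=\lfloor\sqrt D\rfloor$ instead, and put $b=\operatorname{tr}\Sigma_N^D$. The prior $\Sigma_0$ is equivalent to prior zero with the covariance of $w_0$ raised to $Q+A\Sigma_0A^{\mathrm T}\preceq KQ$. Multiplying all noise and input covariances by $K$ multiplies the posterior covariance by $K$. By time invariance and (3), for $1\le k\le N$,

$$\Sigma_k^D\preceq K\Sigma_{0:k}^D=K\Sigma_{N-k:N}^D\preceq K\Sigma_N^D .$$

So the traces in the window sum to at most $Kb\sqrt D$, and Lemma 2 gives $\Pi_N^D\succeq(1-Kb/\sqrt D)\bar\Pi$. Since $e^{-J(\Pi_N^D)}\le K/b$, (10) yields

$$e^{-J(\Pi_N^D)}\le e^{-J(\bar\Pi)}+K/\sqrt D .$$

Inequality (11) finishes the proof. ∎

### C. Proofs for results in Section III-B

Fix an infinite trajectory and put $b_k=\operatorname{tr}\Sigma_k^D$. By (3) and Lemma 2,

$$\sum_{j=s+1}^kb_j\le\frac D{2K_0}\ \Longrightarrow\ b_k\ge\tfrac12\operatorname{tr}\Sigma_{s:k}^\infty .\tag{13}$$

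*Proof of Lemma 4.* Cut time into consecutive blocks, ending each block as soon as its sum of $b_k$ exceeds $D/(2K_0)$. The block lengths are bounded, because $b_k\ge c$.

Consider a block of length $T$. Since $q\le1$, it satisfies

$$\sum b_k^q\ge\Big(\sum b_k\Big)^q\ge cD^q .$$

It also satisfies $\sum b_k^q\ge cT^{1+\gamma q}$. For $T\ge2$ this follows from (13) and the hypothesis, applied to the first $T-1$ steps. For $T=1$ it follows from $b_k\ge c$.

The geometric mean of the two bounds, with weights $\gamma q/(1+\gamma q)$ and $1/(1+\gamma q)$, gives

$$\frac1T\sum b_k^q\ge c\big(D^{\gamma q/(1+\gamma q)}\big)^q .$$

This holds on every block, and hence for the long-run average. ∎

*Proof of Theorem 2.* The trackable case follows from (3). Suppose the target is not trackable. By Lemma 3, every path satisfies

$$\operatorname{tr}\Sigma_{s:s+j}^\infty\ge j/K_1 .\tag{14}$$

Lemma 4 with $\gamma=1$ gives the bound on $\beta_q$ for $q\le1$. For $q>1$, use $\beta_q\ge\beta_1$.

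For $\bar J$, Lemma 1 shows that it suffices to bound the average of $\log b_k$. Put $\ell=\log D$. Now end each block at its first step with $b_k\ge\sqrt D$, or after $\lceil\ell^2\rceil$ steps, whichever comes first.

Consider a block $s+1,\dots,s+T$. For each $j\le T$, either $b_{s+j}\ge\sqrt D$, or (13) and (14) apply. In both cases $b_{s+j}\ge cj$. So the block average of $\log b_k$ is at least $\log T-K$. This suffices if $T=\lceil\ell^2\rceil$.

Otherwise $b_{s+T}\ge\sqrt D$. Lemma 1 gives $b_k\le Kb_{k-1}$ within the block. Hence the last $t=\min\{T,\lceil c\ell\rceil\}$ steps have $\log b_k\ge\ell/4$. For large $D$, this exceeds the earlier bound $\log(cj)$ by at least $\ell/5$. The block average is therefore at least

$$\log T+\frac{t\ell}{5T}-K .$$

If $t=T$, this is at least $\ell/5-K$. If $t<T$, it is at least $\log T+c\ell^2/T-K$, and we use $u\ge\log u$ with $u=c\ell^2/T$. In both cases the average is at least $2\log\ell-K$. ∎

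### D. Proof of Theorem 3

*Arbitrary inputs.* The measurement $z_k$ contains $d_{k-1}$ with coefficient $1$, and contains no later input. So no nonzero linear combination of measurements is free of the inputs. The only decoupled estimator of $\theta_N$ is therefore $0$, with error variance $\sum_{j=0}^Na^{2j}=\Theta(H)$. By Lemma 1, $J_N^\infty\ge\log H-K$. For $a=1$ the target is not trackable.

If the last two positions are 0, then $\hat\pi_N=\hat d_{N-1}=z_N$ and $\hat e_N=z_{N-1}$ have bounded mean square errors. If in addition $\theta_N$ is estimated with mean square error $V$, Hadamard's inequality gives

$$J\le\log V+K\tag{15}$$

for both costs. Staying at position 0 gives $J_N^\infty\le\log H+K$. The case $N=1$ is covered by Lemma 1.

*A burst.* Let $x_k=0$ and $x_{k+1}=\dots=x_{k+M}=2$, with $k,M\ge1$. Then $z_k=\pi_k+v_k$ and

$$z_{k+j}=\theta_{k+j}+\pi_{k+j}-2\pi_{k+j-1}-2w^3_{k+j-1}+v_{k+j},\qquad1\le j\le M .$$

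The interference telescopes:

$$\sum_{j=0}^M2^{-j}z_{k+j}=\Big(\sum_{j=1}^M(a/2)^j\Big)\theta_k+2^{-M}d_{k+M-1}+\nu .$$

Here $\nu$ is a combination of noises with variance at most $K$. The coefficient of $\theta_k$ is at least $1/4$. Dividing by it and multiplying by $a^t$ estimates $\theta_{k+t}$, for $t\ge M$, with mean square error at most

$$K(t+4^{-M}D).\tag{16}$$

This holds for any inputs with $\mathbb Ed_j^2\le D$, so it covers both input classes.

*Part 1.* Let $M=\lceil\log_4D\rceil$. If $N\ge M+3$, finish with a burst followed by two steps at position 0. By (15) and (16), $J_N^\star(D)\le\log\log D+K$. If $N<M+3$, the same bound follows from $J_N^\star(D)\le J_N^\infty\le\log H+K$. This proves the upper bound, and Theorem 1 gives the lower bound.

*Part 2.* The lower bounds are those of Theorem 2. For the upper bounds, start a burst of length $M=\lceil\log_4(D/T)\rceil$ every $T$ steps, and otherwise stay at position 0. Both choices of $T$ below satisfy $M+3\le T<D$ for large $D$. By (16), after the first burst $\theta$ is always known with mean square error at most $KT$.

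During a burst, use $\hat\pi_k=z_k$ and

$$\hat\pi_{k+j}=z_{k+j}-\hat\theta_{k+j}+2\hat\pi_{k+j-1},\qquad \hat e_{k+j}=\hat\pi_{k+j-1}.$$

The triangle inequality for root mean square errors gives $\operatorname{tr}\Sigma_{k+j}^D\le K4^jT\le KD$ for $1\le j\le M$, and $\operatorname{tr}\Sigma^D_{k+M+1}\le KD$. At all other steps, the trace and the determinant are at most $KT$. Summing the geometric series,

$$\beta_q(D)^q\le K\Big(T^q+\frac{D^q}T\Big),\qquad \bar J(D)\le\log T+K+\frac{K\log^2D}T .$$

Take $T=\lceil D^{q/(1+q)}\rceil$ for $q\le1$, and $T=\lceil\log^2D\rceil$ for $\bar J$.

For $q>1$, stay at position 1. The average of the last $t$ measurements estimates $\theta_k$ with mean square error at most $K(t+D/t)$. This is at most $K\sqrt D$ for $t=\lceil\sqrt D\rceil$. The measurements $z_k$ and $z_{k-1}$ estimate $\theta_k+\pi_k$ and $\theta_k+e_k$ with bounded error. Hence $\beta_\infty(D)\le K\sqrt D$.

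*Part 3.* The change of coordinates to $(\theta,\theta+\pi,\theta+e)$ has determinant $1$. Use the estimators just given, with $\hat\theta=0$ if $N<\lceil\sqrt D\rceil$. Hadamard's inequality gives $\det\Sigma_N^D\le K\min\{N,\sqrt D\}$. The fixed-sensor case of Theorem 1, with $J_N^\infty\ge\log N-K$, gives the lower bound. ∎

### E. Proof of Theorem 4

For $t\ge1$, scaling all covariances by $t$ shows that $\Sigma_k^{tD}\preceq t\Sigma_k^D$. So a finite exponent is at most $1$, and Theorem 2 places it in the stated set.

Theorem 3 attains $\bar q/(1+\bar q)$. Model (6) with $m=1$ and $Z=0$ attains $0$. With $m=1$ and $Z=2$, the decoupled error grows exponentially, so Lemma 4 applies with every $\gamma$. Together with $P_k\le D+2$, this gives exponent $1$.

It remains to attain $\gamma\bar q/(1+\gamma\bar q)$ for each $\gamma>1$. Use (6) with $m=4$ and four freely selectable positions. Each position combines one of the two maps

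$$\begin{aligned}\text{wait:}\quad&(\xi^1,\xi^2,\xi^3)\mapsto(\xi^1,\ \xi^2/2,\ 2^{\gamma/2}\xi^3),\\ \text{merge:}\quad&(\xi^1,\xi^2,\xi^3)\mapsto(\xi^1+\xi^2,\ \xi^1+\xi^2,\ 0),\end{aligned}$$

with one of two rules for the fourth coordinate. The rule *copy* replaces it by $\xi^1$, and the rule *amplify* replaces it by $2\xi^4$.

*Lower bound.* Consider a path of $T$ steps, with $T$ large, $D=\infty$ and prior zero. Then $P_1=I$, and (7) has two consequences.

- After $\ell$ consecutive waits, the third diagonal entry of $P$ is at least $2^{\gamma\ell}$.
- $P_{T+1}\succeq\Phi\Phi^{\mathrm T}$, where $\Phi=Z_T\cdots Z_1$. Here $\Phi_{11}=\prod_i(1+2^{-t_i})$, and the $t_i$ count the waits between consecutive merges.

Fix $0<\epsilon<1$, put $\ell=\lceil(1-\epsilon)\log_2T\rceil$, and cut the path into $\lfloor T/(2\ell)\rfloor$ pieces of $2\ell$ steps. Each piece contains either $\ell$ consecutive waits, or two consecutive merges separated by fewer than $\ell$ waits. If at least half the pieces are of the first kind, then

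$$\sum_{k=1}^T(\operatorname{tr}\Sigma_{0:k}^\infty)^{\bar q}\ge c\,\frac T\ell\,T^{(1-\epsilon)\gamma\bar q}.$$

Otherwise $\Phi_{11}\ge(1+2^{-\ell})^{cT/\ell}\ge\exp(cT^\epsilon/\ell)$, and the last term of the sum alone exceeds this bound.

Since $\epsilon$ is arbitrary, Lemma 4 applies with $\bar q$ and any $\gamma'<\gamma$. Bounded values of $T$ are covered by Lemma 1. Hence

$$\beta_q(D)\ge\beta_{\bar q}(D)\ge D^{\gamma\bar q/(1+\gamma\bar q)-o(1)} .$$

*Upper bound.* Choose an integer $\ell$ with $2^\ell=\Theta(D^{\bar q/(1+\gamma\bar q)})$. Merge at the times $k_i=i(\ell+1)$, and wait otherwise. It suffices to show that $\beta_q(D)\le K2^{\gamma\ell}$.

Write $\equiv$ for equality up to a known combination of past measurements. By (6),

$$\xi_{k+1}\equiv Z_k\xi_k+(w_k'-v_k).$$

Put $s_i=\xi^1_{k_i}+\xi^2_{k_i}$. Then

$$s_{i+1}\equiv(1+2^{-\ell})s_i+\nu_i .\tag{17}$$

The $\nu_i$ are independent and centred, with variance at most $K\ell$, and $\nu_i$ involves only the noises of steps $k_i,\dots,k_{i+1}-1$.

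Suppose $s_i$ is estimated from the measurements before $k_i$ with mean square error $V$. Propagating this estimate and using (7) gives

$$\operatorname{tr}\Sigma_k^D\le K(V+2^{\gamma\ell})\tag{18}$$

at every $k\in(k_i,k_{i+1}]$ that follows a copy step. At all steps, $\operatorname{tr}\Sigma_k^D\le KD$.

*Case $q\ge1$.* Always copy. Predict $s_{i+1}$ by (17) and multiply the prediction by $1-\kappa$, where $\kappa=2^{1-\ell}$. The errors $\tilde s_i$ obey

$$\tilde s_{i+1}=(1-\kappa)(1+2^{-\ell})\tilde s_i+\big[(1-\kappa)\nu_i+\kappa s_{i+1}\big].$$

The multiplier lies in $[0,1-2^{-\ell}]$. Since $\xi_k=d_{k-2}+w''_{k-2}+w'_{k-1}$, the bracket is independent of $\tilde s_i$ and has variance at most $K(\ell+4^{-\ell}D)$. Therefore

$$\limsup_i\mathbb E\tilde s_i^2\le K(\ell2^\ell+2^{-\ell}D)\le K2^{\gamma\ell},$$

and (18) gives $\beta_\infty(D)\le K2^{\gamma\ell}$.

*Case $q<1$.* Let $M=\lceil\log_4D\rceil$, so that $M\le K\ell$. Whenever $i$ is a multiple of $2^\ell$, amplify at the steps $k_i+2,\dots,k_i+M+1$. Copy at all other steps. Then

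$$2^{-M}\xi^4_{k_i+M+2}\equiv s_i+\nu,$$

where $\nu$ has variance at most $K$. The left side is centred, with variance $4^{-M}(D+2)\le3$. So $s_i$ is known with mean square error at most $K$, and for large $D$ this happens before merge number $i+2^\ell$.

Propagate this estimate by (17) through at most $2^{\ell+1}$ merges. The total multiplier is at most $e^2$. Thus, after an initial period, every $s_j$ is known with $V\le K\ell2^\ell\le K2^{\gamma\ell}$. The fraction of amplifying steps is at most $K2^{-\ell}$. By (18),

$$\beta_q(D)^q\le K\big(2^{\gamma\ell q}+2^{-\ell}D^q\big)\le K2^{\gamma\ell q}.\qquad ∎$$
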